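# Learning Read-k-Satisfy-j DNF in Time Subexponential in kj

Claude

*Autonomous unpublished manuscript*

**Abstract**

A DNF formula is Read-$k$-Satisfy-$j$ (RkSj) if no variable occurs in it more than $k$ times and no assignment satisfies more than $j$ of its terms. Aizenstein, Blum, Khardon, Kushilevitz, Pitt and Roth showed how to learn such formulas over $n$ variables in polynomial time when $kj=O(\log n/\log\log n)$, using membership queries and equivalence queries with DNF hypotheses. We give an algorithm for the same model that runs in time $poly(n)\cdot 2^{\min\{j,k\sqrt j\}\,polylog(kj)}$. This is polynomial for $kj$ up to $(\log n)^{3/2-o(1)}$. With circuits as hypotheses we obtain time $poly(n)\cdot 2^{\tilde O((kj)^{1/3})}$, which is polynomial for $kj$ up to $(\log n)^{3-o(1)}$. The first result settles the case $kj=O(\log n)$, which those authors left open. The second settles their open case $k+j=O(\log n)$ when hypotheses are unrestricted.

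**Keywords:** DNF, exact learning, membership queries, equivalence queries.

## 1 Introduction

The learnability of DNF formulas has been studied since Valiant [Val84], and the known polynomial-time query algorithms all exploit some restriction on the formula. Two natural restrictions are a bound $k$ on the occurrences of each variable and a bound $j$ on the number of terms that can be true together. These do not force the formula to have few terms. Already for $k=2$ and $j=1$ there are formulas with $\Theta(\sqrt n)$ terms whose CNF size is $2^{\Omega(\sqrt n)}$ [ABK+98].

The main theorem of Aizenstein et al. [ABK+98] states that RkSj formulas are learnable in polynomial time for $kj=O(\log n/\log\log n)$. That paper suggests that $kj=O(\log n)$ might be attainable, and poses $k+j=O(\log n)$ as an open problem. We prove the following (Theorem 18).

- With DNF hypotheses, as in [ABK+98], RkSj formulas are learnable in time
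$$poly(n)\cdot 2^{O(\min\{j,\;k\sqrt j\}\,\log^8(2kj))}.$$
This is polynomial for $kj=O((\log n)^{3/2}/(\log\log n)^{12})$. It is also polynomial for every polylogarithmic $k$ if $j=O(\log n/(\log\log n)^8)$.
- With circuits as hypotheses, they are learnable in time
$$poly(n)\cdot 2^{O((kj)^{1/3}\log^7(2kj))}.$$
This is polynomial for $kj=O(\log^3 n/(\log\log n)^{21})$, and in particular for $k+j=O(\log n)$.

One step of the proof needs no read restriction. It shows that disjoint ($j=1$) DNF formulas are learnable with DNF hypotheses in quasi-polynomial time (Claim 13).

We work in Angluin's model [Ang88]. The learner knows $n$, $k$ and $j$. A *membership query* returns the value of the target $F$ on a chosen assignment. An *equivalence query* submits a hypothesis and returns either "yes" or a counterexample, which may be chosen adaptively by an adversary. An algorithm *learns in time $B$* if, against every adversary, it receives "yes" within $B$ steps with probability at least $1/2$. Restarting it $\lceil\log(1/\delta)\rceil$ times gives confidence $1-\delta$.

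Section 2 discusses earlier work and Section 3 fixes notation. Section 4 develops the structural tools. Section 5 gives the algorithms and their analysis, and Section 6 records the origins of the techniques.

## 2 Related results

For arbitrary DNF formulas of polynomial size, Klivans and Servedio [KS04] learn from equivalence queries in time $2^{\tilde O(n^{1/3})}$. For DNF hypotheses, Hellerstein, Kletenik, Sellie and Servedio proved the following result, which we use in Section 5.4.

> **[HKSS12]** DNF formulas with at most $s$ terms over $m$ variables ($s,m\ge2$) can be learned from equivalence queries with DNF hypotheses in time $2^{O(\sqrt{m\log s}\,\log m)}$.

**Few terms** Blum and Rudich [BR95] learn $s$-term DNF in time $poly(n,2^s)$. Alman, Nadimpalli, Patel and Servedio [ANPS25b] improve this to $poly(n)2^{\tilde O(\sqrt s)}$ with threshold hypotheses. These bounds are exponential in a power of $n$ for RkSj formulas, even when $k$ and $j$ are constant. The same authors [ANPS25a] find, in quasi-polynomial time, a list containing some term of an arbitrary DNF. They use it to PAC learn, with membership queries, formulas whose terms have equal length.

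**Satisfy-j DNF** Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio [BBB+00] learn $s$-term satisfy-$j$ formulas in time $poly(n,s^j)$, with no read restriction. Their hypotheses are multiplicity automata. For constant $j$ this is faster than our algorithms, but it does not produce a DNF. When $s=n^{\Omega(1)}$, the bound is superpolynomial for every unbounded $j$. We know of no earlier extension of the polynomial-time range of [ABK+98], either with DNF hypotheses or for unbounded $j$.

## 3 Preliminaries

A *term* is a consistent set of literals, read as their conjunction. Set operations on terms refer to these sets, and $var(t)$ is the set of variables of $t$. Two terms are *consistent* if their union is. Pairwise consistent terms can all be satisfied together.

We view $F$ as a list of terms, allowing repeated and empty ones. Restrictions of an RkSj formula are then RkSj. We write $\kappa=kj$, and $s$ denotes an upper bound on the number of terms; one may always take $s=kn+j$. A formula is *$N$-small* if it has at most $N$ variables and at most $N$ terms. For such formulas we assume that $k,j\le N$ and that $N$ exceeds a suitable constant.

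For an assignment $a$ we use the following notation.

- $viol(t,a)$ is the set of variables whose literal in $t$ is false at $a$, and $dist(a,t)=|viol(t,a)|$.
- $flip(a,\Delta)$ is $a$ with the variables in $\Delta$ complemented.
- $a|_X$ is the term consisting of the literals on $X$ that are true at $a$.
- For positive $a$, $sensitive(a)$ is the set of literals true at $a$ whose flip makes $F$ false. It is contained in every term of $F$ that $a$ satisfies.

Probabilities involving $F$ are estimated by sampling with membership queries. We repeat samples and randomized subroutines often enough that all estimates and calls in a run succeed with probability at least $0.9$. The overhead is logarithmic in their number. The analyses below assume this event.

## 4 Properties of RkSj DNF formulas

We begin by counting the terms that are close to one assignment outside a given set of variables.

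**Lemma 1** *Let $F$ be RkSj, let $a$ be an assignment, let $V$ be a set of variables, and let $d\ge1$. At most $2\kappa d+k\sqrt{j|V|}$ terms $t$ of $F$ have $|viol(t,a)\setminus V|\le d$.*

**Proof:** Suppose there are $\mu$ such terms. Join two of them by an edge if they are inconsistent. Each variable of $V$ accounts for at most $k^2/4$ edges. In a conflict outside $V$, one of the two literals is false at $a$, so these conflicts account for at most $\mu d(k-1)$ edges.

By Turán's theorem, a graph with $\mu$ vertices and $\varepsilon$ edges has an independent set of size at least $\mu^2/(\mu+2\varepsilon)$. Here independent sets have size at most $j$. Hence
$$\mu^2\le j\mu+2j\mu d(k-1)+jk^2|V|/2\le 2\kappa d\mu+k^2j|V|,$$
and the bound follows. ■

**Corollary 2** *For every $a$ and every $d\ge1$, at most $2\kappa d$ terms $t$ have $dist(a,t)\le d$.*

The next lemma finds most of a term from a positive example. The walk is that of [ABK+98]. Allowing more missing literals removes its exponential dependence on $j$.

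**Definition 3** *Let $w=8\kappa j$. A term $\sigma$ is a* stem *of $t$ if $\sigma\subseteq t$ and $|t\setminus\sigma|\le w$.*

**Lemma 4** *Given a positive example $a$ of an RkSj formula, one can compute in time $poly(n,j)$ a list that, with probability at least $1/2$, contains a stem of a term satisfied by $a$.*

**Proof:** Start at $y=a$. For $4jn$ steps, pick a uniformly random variable and flip it if the result is positive. List $sensitive(y)$ at every point visited.

Follow the walk until $sensitive(y)$ is a stem of a term satisfied by $y$, or until it picks a *harmful* variable, meaning one whose flip makes a new term true. Up to that time, every term satisfied by $y$ is satisfied by $a$. There are at most $2\kappa$ harmful variables at any point, by Corollary 2.

Before we stop, fix at each step a term $t$ satisfied by $y$. More than $w$ of its literals are not sensitive. Call their variables *helpful*, except for the harmful ones. A helpful move loses $t$, gains no term and stays positive. So there are at most $j-1$ helpful moves, and at most $j$ steps that pick a helpful or harmful variable.

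Each of these steps is harmful with conditional probability at most $2\kappa/w=1/(4j)$. We therefore stop at a harmful variable with probability at most $1/4$. The expected wait for each such step is at most $n$, so we fail to stop within $4jn$ steps with probability at most $1/4$. ■

A stem may lack $poly(\kappa)$ literals. For small formulas we can find a term that lacks only polylogarithmically many, at two costs: it approximates a term that is merely close to $a$, and it may include literals of a few other such terms. For $N$-small formulas, put
$$r=\lceil\log N\rceil+3,\quad q_0=\lceil\log(8Nr)\rceil,\quad Q=3rq_0,\quad R=(2r+1)Q,\quad S=N^r.$$
Thus $Q=O(\log^2N)$ and $R=O(\log^3N)$.

**Definition 5** *A* type *is a sequence $\tau=(u_1,\dots,u_r)$ of terms of $F$; we write $u_\tau=u_r$. An assignment $a$ is* near *$\tau$ if $dist(a,u_i)\le Q$ for all $i$.*

*Let $a$ satisfy a term $E$. An* $E$-sketch *of $a$, of type $\tau$, is a term $T$ on variables outside $var(E)$ such that:*

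1. *$a$ satisfies $T$ and is near $\tau$;*
2. *$T\subseteq u_1\cup\dots\cup u_r$;*
3. *$u_\tau$ is consistent with $E$, and $|u_\tau\setminus(E\cup T)|\le Q$.*

*A* variant *of $T$ is a term whose symmetric difference with $T$ has at most $R$ literals.*

There are at most $S$ types, and a term has at most $(2N+1)^R$ variants. By condition 2, if $T$ is a sketch of type $\tau$, then
$$dist(a',T)\le rQ\quad\text{for every } a' \text{ near }\tau. \tag{1}$$
Thus a sketch found for one example also serves every later example near the same type.

**Lemma 6** *Let $F$ be any $N$-small DNF, and let $a$ be a positive example satisfying a term $E$. A procedure find-sketch$(a,E)$ runs in time $poly(N)$ and returns at most $N^2$ terms, all satisfied by $a$. With probability at least $1-2^{-N^2}$, one of them is an $E$-sketch of $a$. In particular, such a sketch always exists.*

**Proof:** We describe a trial that succeeds with probability at least $1/2$. The procedure makes $N^2$ independent trials.

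Give each variable outside $var(E)$ an independent *level*, equal to $i\ge1$ with probability $2^{-i}$. Start from $y=a$, and for $i=1,\dots,r$ do the following.

- Flip level-$i$ variables one at a time, each at most once, keeping $y$ positive, until no further such flip is possible. Let $Z_i$ be the set of flipped variables. Let $T_i$ consist of the literals of $a$ on the other level-$i$ variables. For the analysis, let $u_i$ be a term of $F$ satisfied by $y$ at this moment.
- Redraw the values on $Z_i$ uniformly until the resulting assignment is positive. Abandon the trial after $8r2^{q_0}$ unsuccessful draws.

Return $T=T_1\cup\dots\cup T_r$. The literals of $T_i$ are sensitive when $u_i$ is chosen, so $T_i\subseteq u_i$. We exclude four events, each at a cost of at most $1/8$ in probability.

(a) Some level exceeds $r$. This has probability at most $N2^{-r}$.

(b) For some $i\le r$ and some term $t$ of $F$ consistent with $E$, the set $viol(t,a)$ has more than $q_0$ variables of level $i$ and none of higher level. Given that a variable has level at least $i$, it has level exactly $i$ with probability $1/2$. So this event has probability at most $Nr2^{-q_0}$.

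(c) The trial is abandoned although (b) does not occur. In round $i$, $y$ still agrees with $a$ on all higher levels, and the literals of $u_i$ on $Z_i$ are false at $a$. So $u_i$ has at most $q_0$ literals on $Z_i$. Each draw therefore succeeds with probability at least $2^{-q_0}$, and this event has probability at most $re^{-8r}$.

(d) Some term has more than $3q_0$ literals on some $Z_i$, and one of the draws makes them all true. This has probability at most $8r^22^{q_0}\cdot N2^{-3q_0}$.

Outside these events, $u_i$ has at most $3q_0$ literals on each of $Z_1,\dots,Z_i$, and its other literals are true at $a$. Hence $dist(a,u_i)\le Q$. The term $u_r$ is consistent with $E$, and its literals outside $Z_1\cup\dots\cup Z_r$ lie in $E\cup T$. ■

Our last tool measures the progress made by restricting to a variant of a sketch. Let $\gamma=1/(Q+R+3)$.

**Definition 7** *For a term $C$, let $\Psi(C)$ be the number of sets of terms of $F$, including the empty set, that can be satisfied together with $C$. Call $C$* balanced *if $\Psi(C\cup\{\ell\})>(1-\gamma)\Psi(C)$ for every literal $\ell$ outside $var(C)$.*

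Adding literals never increases $\Psi$. If $F$ is $N$-small and satisfy-$j$, then $1\le\Psi(C)\le(N+1)^j$.

**Lemma 8** *Let $C$ be balanced, and suppose that no term of $F$ is a subset of $C$. Let $u$ be a term of $F$ consistent with $C$. If $C'\supseteq C$ is a term with $|u\setminus C'|\le Q+R$, then $\Psi(C')\le(1-\gamma)\Psi(C)$.*

**Proof:** Choose $I$ uniformly from the sets counted by $\Psi(C)$. For $\ell$ outside $var(C)$, the set $I$ fails to be counted by $\Psi(C\cup\{\ell\})$ exactly when $\bar\ell$ occurs in a term of $I$. So each literal outside $var(C)$ occurs in $I$ with probability less than $\gamma$.

The term $u$ has such a literal, and hence $\Pr[u\in I]<\gamma$. The map $I\mapsto I\cup\{u\}$ is at most two-to-one, so $I$ is consistent with $u$ with probability less than $2\gamma$.

Any other $I$ counted by $\Psi(C')$ contains the negation of a literal of $u\setminus C'$. These literals lie outside $var(C)$. Therefore $\Psi(C')/\Psi(C)\le(2+Q+R)\gamma=1-\gamma$. ■

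## 5 The Learning Algorithms

Sections 5.1 and 5.2 reduce the problem to $N$-small formulas with $N=(\kappa\log n)^{O(1)}$. Sections 5.3 and 5.4 learn small formulas with DNF hypotheses, and Section 5.5 learns them with circuits.

### 5.1 Branches

A *branch* consists of:

- a term $\sigma$;
- a set $V$ of variables disjoint from $var(\sigma)$, called its *window*;
- an assignment $c$, drawn uniformly from those satisfying $\sigma$;
- a running copy of an *inner learner*.

Variables outside $var(\sigma)\cup V$, and their literals, are *outer*. Let $\pi(a)$ agree with $a$ on $V$ and with $c$ elsewhere. The inner learner's target is the restriction $F\circ\pi$, a formula over $V$. It is paused at each equivalence query, and $h$ denotes its pending hypothesis. The branch *accepts* $a$ if $\sigma(a)=1$ and $F(\pi(a))=1$.

Whenever $V$ grows, we redraw $c$ and restart the inner learner. Suppose that at most $\beta$ branches are opened, and put $q=\lceil\log(100\beta(n+1)s)\rceil$. With probability at least $0.99$, the following holds for every branch at all times:

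$(*)$ A term of $F$ whose outer literals are all true at $c$ has at most $q$ outer literals.

We assume $(*)$ from now on. Figure 1 gives the main loop, which starts with no branches. It will be used with two different procedures *extend*.

```
Algorithm Learn-by-branches:

1. Ask an equivalence query on the OR, over all branches, of (σ AND h).
   Stop on "yes". Otherwise let a be the counterexample.
2. If some branch has σ(a) = 1 and h(a) ≠ F(π(a)), give the
   restriction of a to its inner learner as a counterexample.
3. Else, if a is negative, some branch accepts a. Call widen(a) on it.
4. Else a is positive and no branch accepts it. Call extend(a).
5. Return to Step 1.
```

Figure 1: The Algorithm *Learn-by-branches*

If the inner learner uses DNF hypotheses, so does this algorithm. If the inner learner runs in time $B$, then Step 2 is executed $poly(\beta,n,B)$ times. Each execution of Step 3 will enlarge a window, so there are at most $\beta n$ of them.

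Call an enlargement of $V$ *$L$-justified* if the added variables can be matched to distinct terms of $F$ as follows: each matched term mentions its variable, is consistent with $\sigma$, and has at most $L$ outer literals after the enlargement.

**Claim 9** *If a window starts as $V_0$ and all its enlargements are $L$-justified, where $L\ge1$, then $|V|\le2|V_0|+12k^2jL^2$.*

**Proof:** A term is matched at most $L$ more times after its first match. Apply Lemma 1 with any assignment satisfying $\sigma$. It shows that at most $2\kappa L+k\sqrt{j|V|}$ terms are ever matched. Hence
$$|V|\le|V_0|+4\kappa L^2+2Lk\sqrt{j|V|}.$$
The last summand is at most $|V|/2+2k^2jL^2$, and the claim follows. ■

**Claim 10** *If a branch accepts a negative example $a$, a procedure widen$(a)$ makes a nonempty $2q$-justified enlargement in time $poly(n,s,2^q)$.*

**Proof:** For a set $X$ of outer variables, obtain $b$ from $a$ by redrawing uniformly the outer variables not in $X$. Let $p(X)=\Pr[F(b)=1]$. This is $0$ when $X$ contains all outer variables. Since $\pi(a)$ is positive, $(*)$ gives $p(\emptyset)\ge2^{-q}$.

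Let $\eta=2^{-q}/(4n)$, and start with all outer variables in $X$. For each $z\in X$, estimate $p(X\setminus\{z\})-p(X)$ to within $\eta$. If some estimate is at most $2\eta$, remove one such $z$ and repeat. When this stops, add $X$ to the window. At that point $p(X)\le3\eta n<2^{-q}$, so $X$ is nonempty.

For each remaining $z$ the true difference exceeds $\eta$. Thus, with probability more than $\eta$, the assignment $b$ is negative and $flip(b,\{z\})$ is positive. Some term $t_z$ therefore has $viol(t_z,b)=\{z\}$ with probability more than $\eta/s$.

This term has at most $\log(s/\eta)\le2q$ literals on the redrawn variables. Among the other variables, $z$ is the only one on which $a$ violates $t_z$. So the terms $t_z$ are distinct and consistent with $\sigma$. ■

### 5.2 Reducing to small formulas

**Claim 11** *There is an $N=(2\kappa\log n)^{O(1)}$ with the following property. If $N$-small RkSj formulas are learnable in time $B$, then RkSj formulas over $n$ variables are learnable in time $poly(n,\kappa,B)$. The reduction preserves the use of DNF hypotheses.*

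**Proof:** We run *Learn-by-branches*. Let $\rho=1/(10w)$. For a given branch, let $f(y)$ be the probability that $F=1$ after each outer variable of $y$ is flipped independently with probability $\rho$.

The procedure *extend*$(a)$ examines every branch with $\sigma(a)=1$. It walks from $a$ to $\pi(a)$, changing one outer variable at a time, and estimates $f$ at each point to within $1/(20n)$. If two consecutive estimates differ by at least $1/(2n)$, it adds the variable changed at one such step to the window. If no window grows, it applies Lemma 4 to $a$ and opens a branch with an empty window for each listed term.

*Few branches are opened.* Suppose that $\sigma$ is a stem of a term satisfied by $a$. Then $f(a)\ge1-w\rho=0.9$. The branch does not accept $a$, so $\pi(a)$ is negative, and Corollary 2 gives
$$f(\pi(a))\le\sum_{d\ge1}2\kappa d\rho^d<0.1.$$
Some step of the walk changes $f$ by at least $0.8/n$, so the window grows. Consequently Lemma 4 is applied only when no term satisfied by $a$ has a stem among the branches. It then supplies such a stem. This happens at most $s$ times, so we may take $\beta=poly(n,\kappa)$. There are at most $s+\beta n$ calls to *extend*.

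*Windows stay small.* Let $L=\max\{2q,\lceil\ln(10ns)/\rho\rceil\}$. From any starting point, the noise makes some term with more than $L$ outer literals true with probability at most $s(1-\rho)^L\le0.1/n$.

Suppose that a variable $z$ occurs in no term that is consistent with $\sigma$ and has at most $L$ outer literals. Apply the same noise to two points that satisfy $\sigma$ and differ only in $z$. The values of $F$ can differ only if one of the results satisfies a term with more than $L$ outer literals. So flipping $z$ changes $f$ by at most $0.2/n$.

A variable added by *extend* changes $f$ by at least $0.4/n$. Together with Claim 10, this shows that every enlargement is $L$-justified. By Claim 9, $|V|\le12k^2jL^2$, where $L=O(\kappa j\log(2n\kappa))$. The inner targets have at most $k|V|+j$ terms, so $N=12k^3jL^2+j$ suffices. ■

### 5.3 DNF hypotheses when j is small

Let $F$ be $N$-small and satisfy-$j$. No read restriction is used in this subsection.

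We define procedures $cover_D$ that read a stream of positive examples and occasionally output terms. A stream is *fresh* if no example satisfies an implicant of $F$ that was output before it arrived. Our aim is to show that fresh streams are short.

The procedure $cover_0$ does nothing, and we put $B_0=0$. For $D\ge1$, the procedure $cover_D$ has *stages* $0,\dots,N$. Each stage keeps a term $E$, initially undefined, and has *children*, which are copies of $cover_{D-1}$ labeled by terms. It has one *literal child* for each literal, and an initially empty set of *sketch children*. A child is *open* until it has received $B_{D-1}+1$ examples. Outputs of children count as outputs of the parent. Figure 2 shows how an example is handled.

```
Procedure cover_D(a):

Offer a to stage 0. A stage applies the first rule that fits.

1. If a satisfies the label of an open literal child, give a to one
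   such child.
2. If E is undefined, let E be all literals true at a. If E(a) = 0,
   delete from E the literals false at a. In either case output E and
   discard the sketch children of this stage.
3. If a satisfies the label of an open sketch child, give a to one
   such child.
4. If this rule has been used fewer than S times since E last changed,
   call find-sketch(a,E). Create a sketch child for every variant of
   every returned term.
5. Offer a to the next stage, if there is one.
```

Figure 2: The Procedure $cover_D$

The term $E$ takes at most $N+1$ values at each stage. So the number of examples handled by Rules 1–4, over all stages, is at most
$$B_D:=(N+1)\Big[2N(B_{D-1}+1)+(N+1)\big(1+S+SN^2(2N+1)^R(B_{D-1}+1)\big)\Big].$$
This recurrence gives $B_D=2^{O(D\log^4N)}$.

**Claim 12** *Suppose that all examples of a fresh stream for $cover_D$ satisfy a term $C$ with $\Psi(C)<(1-\gamma)^{-D}$. Then the stream has length at most $B_D$.*

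**Proof:** We use induction on $D$. The case $D=0$ is vacuous, since $\Psi\ge1$. For $D\ge1$ it suffices to show that every example is handled by one of Rules 1–4.

The stream received by any child is fresh. So, by induction, a child stays open if all its examples satisfy a term $C'$ with $\Psi(C')\le(1-\gamma)\Psi(C)$.

Put $C_0=C$. While $C_i$ is not balanced, choose a literal $\ell_i$ outside $var(C_i)$ with $\Psi(C_i\cup\{\ell_i\})\le(1-\gamma)\Psi(C_i)$, and put $C_{i+1}=C_i\cup\{\bar\ell_i\}$. This ends at a balanced term $C_p$ with $p\le N$.

Every example offered to stage $i\le p$ satisfies $C_i$. Indeed, if this holds for some $i<p$, then the literal child $\ell_i$ of stage $i$ stays open. Hence the examples passed on satisfy $\bar\ell_i$.

We show that stage $p$ never uses Rule 5. At this stage $E\supseteq C_p$ whenever $E$ is defined. If some term of $F$ is a subset of $C_p$, then $E$ is an implicant. By freshness, Rule 2 then handles every example that gets past Rule 1.

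Otherwise, let $T$ be an $E$-sketch of type $\tau$ found at this stage, and let $\sigma$ be a variant of $T$. The examples given to the child labeled $\sigma$ satisfy $E\cup\sigma$. The term $u_\tau$ is consistent with $C_p$, and $|u_\tau\setminus(E\cup\sigma)|\le Q+R$. By Lemma 8, this child stays open.

By (1), every example near $\tau$ satisfies a variant of $T$. So an example that gets past Rule 3 is near none of the types found since $E$ last changed. Yet by Lemma 6 it has an $E$-sketch, and it is near the type of that sketch. Thus successive uses of Rule 4 find distinct types, and fewer than $S$ uses precede this example. Rule 4 applies. ■

**Claim 13** *$N$-small satisfy-$j$ formulas are learnable with DNF hypotheses in time $2^{O(j\log^8N)}$.*

**Proof:** Choose $D=O(j\log N/\gamma)=O(j\log^4N)$ with $(N+1)^j<(1-\gamma)^{-D}$. Feed the positive counterexamples to $cover_D$. The hypothesis is the OR of all terms output so far that no negative counterexample satisfies.

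Implicants are never removed, so the stream is fresh. Claim 12, with $C=\emptyset$, bounds its length by $B_D=2^{O(j\log^8N)}$. Each example causes at most one output, and each negative counterexample removes a term. So there are at most $B_D$ negative counterexamples, and the running time is $poly(B_D)$.

Each example also causes at most one call to *find-sketch*. Since $j\le N$, the total failure probability of these calls is $O(B_D2^{-N^2})=o(1)$. ■

### 5.4 DNF hypotheses when k is small

Let $F$ be an $N$-small RkSj formula. We run *Learn-by-branches* again, now using sketches to obtain windows of size $k^2j\cdot polylog(N)$. The procedure *extend*$(a)$ has two steps.

1. For every branch with $\sigma(a)=1$, find by exhaustive search all inclusion-minimal sets $\Delta\subseteq var(\sigma)\cup V$ with $|\Delta|\le Q$ and $F(flip(\pi(a),\Delta))=1$. Let $K$ be the union of these sets over all such branches.
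2. Call *find-sketch*$(a,a|_K)$. For each variant $\sigma$ of a returned term with $var(\sigma)\cap K=\emptyset$, open a branch with term $\sigma$ and window $K$.

The role of $K$ is to rule out the nearby types that have already been found.

**Claim 14** *This procedure is called at most $S$ times, and in each call $|K|\le2\kappa(Q+q)^2$.*

**Proof:** For each call, fix one returned sketch and its type. Suppose that a call with set $K$ finds a sketch $T$ of type $\tau$, and that a later call on $a'$, with set $K'$, finds the same type. Let
$$\sigma=a'|_X,\qquad X=var(T)\cup(var(u_\tau)\setminus K).$$
By (1) and condition 3 of Definition 5, the symmetric difference of $\sigma$ and $T$ has at most $2rQ+Q=R$ literals. So the earlier call opened a branch for $\sigma$. In this branch $var(u_\tau)\subseteq var(\sigma)\cup V$.

We have $\sigma(a')=1$, and the branch does not accept $a'$. So $\pi(a')$ is negative. The set $viol(u_\tau,\pi(a'))=viol(u_\tau,a')$ has size at most $Q$, and flipping it makes $\pi(a')$ positive. It therefore contains a nonempty minimal set $\Delta\subseteq K'$. Then $u_\tau$ is inconsistent with $a'|_{K'}$, contrary to Definition 5. Hence the types are distinct, and there are at most $S$ calls.

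Now let $\Delta$ be a set found in Step 1, and let $t$ be a term satisfied by $flip(\pi(a),\Delta)$. Minimality gives $viol(t,\pi(a))=\Delta$. By $(*)$, the term $t$ has at most $q$ outer literals. Since $a$ and $\pi(a)$ differ only on outer variables, $\Delta\subseteq viol(t,a)$ and $dist(a,t)\le Q+q$. By Corollary 2 there are at most $2\kappa(Q+q)$ such terms, and each contributes at most $Q+q$ variables to $K$. ■

**Claim 15** *$N$-small RkSj formulas are learnable with DNF hypotheses in time $2^{O(k\sqrt j\log^6N)}$.*

**Proof:** By Claim 14 we may take $\beta=SN^2(2N+1)^R=2^{O(\log^4N)}$, so $q=O(\log^4N)$. Windows grow only through *widen*. By Claims 9, 10 and 14 they have size $O(k^2j\log^8N)$. Use the algorithm of [HKSS12], stated in Section 2, as the inner learner. It takes time $2^{O(k\sqrt j\log^6N)}$, and all other work contributes a factor $2^{O(\log^4N)}$. ■

### 5.5 Unrestricted hypotheses

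Let $F$ again be an $N$-small RkSj formula. We now build Corollary 2 into the hypothesis. If too many disjoint small flips of $a$ appear to be positive, the hypothesis declares $a$ positive. On a positive counterexample, therefore, a set of only $\kappa\cdot polylog(N)$ variables meets all such flips. This set replaces the larger windows of Section 5.4.

Put
$$m=2\kappa Q^2,\quad d=\lceil\kappa^{2/3}\rceil+rQ,\quad \lambda=\lfloor m/\lceil\kappa^{2/3}\rceil\rfloor,\quad \nu=d+(\lambda+2)Q,$$
and let $A=(N+1)^Q$ and $\theta=1/(2A)$. Then $\lambda=O(\kappa^{1/3}\log^4N)$ and $\nu=O(\kappa^{2/3}\log^6N)$.

Let $Ch$ be the Chebyshev polynomial of degree $\alpha=\lceil\sqrt\nu\rceil$. We use three standard facts: $|Ch|\le1$ on $[-1,1]$; $Ch(1+1/\nu)\ge1+\alpha^2/\nu\ge2$; and $|Ch(z)|\le(2|z|)^\alpha$ for $|z|\ge1$. Define
$$P(z)=\left(\frac{Ch((\nu+1-z)/\nu)}{Ch(1+1/\nu)}\right)^{2\lceil\log(2S/\theta)\rceil}.$$
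Its degree is $G=O(\kappa^{1/3}\log^6N)$, and
$$P\ge0,\qquad P(0)=1,\qquad P\le\frac{\theta}{2S}\text{ on }[1,\nu],\qquad P\le(2N+4)^G\text{ on }[0,N]. \tag{2}$$

**Features** The algorithm keeps a *pool* of positive examples, initially empty, and a set of *base terms*, initially containing only the empty term. A term belongs to the family $\mathcal U$ if it is obtained from a base term by choosing at most $\lambda$ pool examples and deleting every literal that one of them violates.

For each $U\in\mathcal U$ and each set $X$ of at most $G$ variables there is one feature. Its value at $y$ is $(-1)^{\sum_{z\in X}y_z}$ if $dist(y,U)\le d+Q$, and $0$ otherwise. Let $J$ be the number of features, and let $\phi(y)$ be the vector of their values.

**Hypotheses** Given a weight vector $\omega$, put $g(y)=\langle\omega,\phi(y)\rangle$. Call $y$ *marked* if $g(y)>\theta$.

For an assignment $a$, choose greedily, in a fixed order, a maximal family of pairwise disjoint nonempty sets $\Delta$ such that $|\Delta|\le Q$ and $flip(a,\Delta)$ is marked. Set $H(a)=1$ if $a$ is marked or the family has more than $2\kappa Q$ members.

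Otherwise set $H(a)=0$. In that case let $K(a)$ be the union of the family, and let
$$Y(a)=\{flip(a,\Delta):|\Delta|\le Q,\ \Delta\cap K(a)=\emptyset\}.$$
Then $|K(a)|\le m$ and $|Y(a)|\le A$. By maximality, no point of $Y(a)$ is marked. Evaluating $H$ requires no queries.

A negative counterexample $a$ always yields a marked negative point. If $a$ is marked, take $a$ itself. Otherwise, suppose that all the flips in its family were positive. Each would satisfy a term $t$ with $\emptyset\ne viol(t,a)\subseteq\Delta$. This would give more than $2\kappa Q$ distinct terms within distance $Q$ of $a$, contradicting Corollary 2. So membership queries find a marked negative flip.

The algorithm runs in phases, as shown in Figure 3. In each phase
$$W=S(2N+4)^G,\qquad\eta=\frac{\theta}{4A^2J},\qquad M=\frac{4W^2}{\eta\theta}.$$

```
One phase of Learn-by-marking:

1. Build the features from the current pool and base terms. Set ω = 0.
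2. Repeat M times:
   (a) Ask an equivalence query on H. Stop on "yes".
   (b) On a negative counterexample, find a marked negative point b
       and let ξ = -φ(b).
   (c) On a positive counterexample a, record a together with the term
       E(a) = a|K(a), and let ξ be the sum of φ(y) over y in Y(a).
   (d) Replace ω by ω + ηξ.
3. Sample 4N²/θ of the M rounds, uniformly and independently.
   For each sampled positive counterexample a, add a to the pool, call
   find-sketch(a,E(a)), and add E(a) ∪ T to the base terms for every
   returned T.
```

Figure 3: The Algorithm *Learn-by-marking*

For the analysis we maintain a set of *known* types, initially empty, and a term $U_\tau$ for each known $\tau$. These change only between phases, and they obey the following invariant.

> $U_\tau$ is obtained from a base term $E\cup T$, where $|E|\le m$ and $T$ is an $E$-sketch of type $\tau$, by deleting the literals violated by at most $\lambda$ pool examples, all of them near $\tau$.

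Thus $U_\tau\in\mathcal U$. Each of these examples deletes at most $Q$ literals of $u_\tau$, so $|u_\tau\setminus U_\tau|\le(\lambda+1)Q$. It follows that
$$dist(y,U_\tau)\le d+Q\quad\Longrightarrow\quad dist(y,u_\tau)\le\nu. \tag{3}$$

Call a recorded positive counterexample $a$ *explained* if there is a known type $\tau$ such that $a$ is near $\tau$, the term $u_\tau$ is consistent with $E(a)$, and $dist(a,U_\tau)\le d$.

**Claim 16** *In a completed phase, at least a $\theta/4$ fraction of the rounds have unexplained positive counterexamples.*

**Proof:** Consider
$$g^*(y)=\sum_{\tau\text{ known}}\mathbf 1[dist(y,U_\tau)\le d+Q]\cdot P(dist(y,u_\tau)).$$
The function $P(dist(y,u_\tau))$ has degree at most $G$ in the bits of $y$. By (2) and Parseval's identity, its vector of Fourier coefficients has Euclidean norm at most $(2N+4)^G$. So $g^*=\langle\omega^*,\phi\rangle$ for some $\omega^*$ with $\|\omega^*\|\le W$.

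We bound $\langle\omega^*-\omega,\xi\rangle$ from below in each kind of round.

- *Negative counterexample.* The point $b$ satisfies no $u_\tau$, so (2) and (3) give $g^*(b)\le\theta/2$. The quantity equals $g(b)-g^*(b)\ge\theta/2$.
- *Any positive counterexample.* The sum of $g$ over $Y(a)$ is at most $A\theta=1/2$, and $g^*\ge0$ everywhere. The quantity is at least $-1/2$.
- *Explained counterexample.* Let $\tau$ explain $a$, and put $y=flip(a,viol(u_\tau,a))$. At most $Q$ variables are flipped, and none is in $K(a)$ because $u_\tau$ is consistent with $E(a)$. So $y\in Y(a)$ and $dist(y,U_\tau)\le d+Q$. Since $y$ satisfies $u_\tau$, we have $g^*(y)\ge1$. The quantity is at least $1/2\ge\theta/2$.

For an upper bound, sum the identity
$$\|\omega+\eta\xi-\omega^*\|^2=\|\omega-\omega^*\|^2-2\eta\langle\omega^*-\omega,\xi\rangle+\eta^2\|\xi\|^2$$
over the phase. Since $\|\xi\|^2\le A^2J$, we obtain
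$$\sum\langle\omega^*-\omega,\xi\rangle\le\frac{W^2}{2\eta}+\frac{\eta MA^2J}{2}=\frac{\theta M}{4}.$$
If $\zeta$ is the fraction in the claim, then $(1-\zeta)\theta/2-\zeta/2\le\theta/4$. Hence $\zeta\ge\theta/4$. ■

**Claim 17** *$N$-small RkSj formulas are learnable with circuit hypotheses in time $2^{O(\kappa^{1/3}\log^7N)}$.*

**Proof:** By Claim 16, Step 3 samples an unexplained positive counterexample $a$, except with probability $e^{-N^2}$. Fix one such $a$, and let $T$ be the sketch found for it, of type $\tau$. Then $a$ is near $\tau$, and $u_\tau$ is consistent with $E(a)$.

If $\tau$ is not known, declare it known and put $U_\tau=E(a)\cup T$.

If $\tau$ is known, then $dist(a,U_\tau)>d$, because $a$ is unexplained. Delete from $U_\tau$ the literals that $a$ violates. By (1), at most $rQ$ of them belong to the sketch with which $U_\tau$ began. So more than $\lceil\kappa^{2/3}\rceil$ of them belong to its original term $E$. Since $|E|\le m$, this happens at most $\lambda$ times for each type, and the invariant is preserved.

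Therefore at most $S(\lambda+1)$ phases are completed, with probability $1-o(1)$. The pool and the set of base terms have size $2^{O(\log^3N)}$. Hence
$$J\le2^{O((\lambda+1)\log^3N)}(N+1)^G=2^{O(\kappa^{1/3}\log^7N)}.$$
The same form of bound holds for $W$ and $M$. The weights are $\eta$ times integers of absolute value at most $AM$. So the bound also holds for the size of a circuit computing $H$, and for the total running time. ■

### 5.6 Final analysis

**Theorem 18** *Let $F$ be an RkSj formula over $n$ variables, and let $0<\delta\le1/2$. With probability at least $1-\delta$, membership and equivalence queries suffice to find*

1. *a DNF formula equivalent to $F$, using only DNF hypotheses, in time*
$$poly(n)\cdot2^{O(\min\{j,\;k\sqrt j\}\log^8(2kj))}\cdot\log(1/\delta);$$
2. *a circuit equivalent to $F$, using circuit hypotheses, in time*
$$poly(n)\cdot2^{O((kj)^{1/3}\log^7(2kj))}\cdot\log(1/\delta).$$

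*The first bound is polynomial for $kj=O((\log n)^{3/2}/(\log\log n)^{12})$. The second is polynomial for $kj=O(\log^3n/(\log\log n)^{21})$.*

**Proof:** Apply Claim 11. For part 1, the inner learner is the faster of those in Claims 13 and 15. For part 2, it is the learner of Claim 17.

We have $\log N=O(\log(2\kappa)+\log\log n)$. If $\kappa\ge\sqrt{\log n}$, then $\log N=O(\log(2\kappa))$, which gives the stated bounds. Otherwise all three exponents are $O(\kappa\log^8N)=O(\log n)$, and the running time is $poly(n)$. Restarting gives the dependence on $\delta$.

The polynomial ranges follow by substitution, using $\min\{j,k\sqrt j\}\le j^{1/3}(k\sqrt j)^{2/3}=(kj)^{2/3}$. ■

We have not tried to optimize the logarithmic factors. The case $k+j=O(\log n)$ remains open if every hypothesis must be a DNF: part 1 falls short of it by a factor $(\log\log n)^8$ in $j$.

## 6 Bibliographic Remarks

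Sensitive sets, the conflict graph and the walk in Lemma 4 are taken from [ABK+98], which builds on [BR95]. Lemma 1 extends the counting lemmas of [ABK+98], as well as the bound of Matar on the number of terms that is quoted there.

Stems and the flipping sweeps in Lemma 6 go back to [BR95]; the word "stem" is from [ANPS25b]. The use of noise to find variables of short terms, as in Claim 11, is also from [ANPS25b]. The closest precedent for Lemma 6 is the list-decoding theorem of [ANPS25a]. That theorem recovers some term exactly, while our applications need an approximation to a term close to the given example.

The recursion in Section 5.3 follows the pattern of Ehrenfeucht and Haussler [EH89]. Its stages adapt the level technique for decision lists used in [HSW90, HKSS12].

In Section 5.5, the Chebyshev construction is standard [NS94, KS04], and so is the analysis of the additive update [Zin03]. Learning a threshold function over features found with queries is the approach of [ANPS25b]. The cube root comes from balancing the deletion of literals against the degree of a polynomial. That idea is due to Diakonikolas, Kane and Ren [DKR25], who used it for agnostic PAC learning of disjunctions; see also [CPS25]. Predicting a value from the values at neighboring points recalls the local rules for low-sensitivity functions in [GNS+16].

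## References

[ABK+98] H. Aizenstein, A. Blum, R. Khardon, E. Kushilevitz, L. Pitt, and D. Roth. On learning read-k-satisfy-j DNF. *SIAM Journal on Computing*, 27(6):1515–1530, 1998.

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[ANPS25a] J. Alman, S. Nadimpalli, S. Patel, and R. Servedio. DNF learning via locally mixing random walks. arXiv:2505.18839, 2025.

[ANPS25b] J. Alman, S. Nadimpalli, S. Patel, and R. Servedio. Faster exact learning of k-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

[BBB+00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3):506–530, 2000.

[BR95] A. Blum and S. Rudich. Fast learning of k-term DNF formulas with queries. *Journal of Computer and System Sciences*, 51(3):367–373, 1995.

[CPS25] X. Chen, S. Patel, and R. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065, 2025.

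[DKR25] I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

[EH89] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3):231–246, 1989.

[GNS+16] P. Gopalan, N. Nisan, R. Servedio, K. Talwar, and A. Wigderson. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. In *Proceedings of ITCS*, 2016.

[HKSS12] L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio. Tight bounds on proper equivalence query learning of DNF. In *Proceedings of COLT*, 2012. arXiv:1111.1124.

[HSW90] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.

[KS04] A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68(2):303–318, 2004.

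[NS94] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[Val84] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*, 2003.
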